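# Can any supervised objective solve offline reinforcement learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) replaces dynamic programming with the minimization of one fixed loss. Its guarantee, due to Brandfonbrener et al., needs nearly deterministic dynamics and coverage of high returns. We determine which of these requirements belong to that particular loss and which belong to every loss. Let $H$ be the horizon, $\epsilon$ the per-step probability of deviating from deterministic dynamics, and $C$ the state-action coverage coefficient of an optimal policy. We construct a bounded loss for which excess loss $(CH|\mathcal A|)^{-O(1+\epsilon H)}$ implies small regret, without return coverage or a target return. Conversely, for $C\ge H^2$ and $\epsilon H$ above a constant, every bounded loss admits a parameter with excess loss $C^{-\Omega(\epsilon H)}$ and regret linear in $H$. The lower bound allows nonconvex losses on batches of whole trajectories, and it holds on problems that are learnable from polynomially many samples. Thus a supervised objective with a polynomial guarantee, independent of the state space, exists exactly when $\epsilon H=O(1)$.

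## 1 Introduction

Much of the appeal of supervised learning comes from having one number to minimize. Any model or optimizer that brings the expected loss close to its minimum produces a good predictor. RCSL methods such as Decision Transformer [2] and RvS [3] seek the same convenience for offline reinforcement learning (RL).

Brandfonbrener et al. [1] proved a guarantee of this kind for RCSL. It requires near determinism and return coverage, and their examples show that RCSL needs both. Dynamic programming (DP) needs neither. However, those examples concern one loss, and they leave open whether a better loss could close the gap. We ask:

- Does a supervised objective need return coverage?
- Does it need nearly deterministic dynamics?
- What is the best possible guarantee at each level of stochasticity?

We find that return coverage can be removed and near determinism cannot. The cost of using a single loss is exponential in $\epsilon H$, the number of random deviations per episode. The upper and lower bounds agree up to a constant factor in the exponent.

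## 2 Preliminaries

### 2.1 Setup

A *problem* consists of an MDP with horizon $H$ and a Markov behavior policy $\beta$. There are $A$ actions, and rewards lie in $[0,1]$. States and rewards range over countable sets, and each state records its time step. We write $J(\pi)$ for the expected return of $\pi$, and $P_\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$. The *outcome* of a step is the pair $(r,s')$.

We use two assumptions from [1].

1. **Coverage.** Some optimal policy $\pi^*$ satisfies $P_{\pi^*}(s,a)\le C P_\beta(s,a)$ for all $s,a$.
2. **Near determinism.** At each $(s,a)$, some outcome has probability at least $1-\epsilon$.

The first is the coverage assumption used for DP [4]. It allows the best returns to be exponentially rare in the data. The second is vacuous when $\epsilon=1$.

### 2.2 Supervised objectives

A *supervised objective* with batch size $k$ consists of a parameter set $\Theta$, a loss $\ell(\theta;\tau_1,\dots,\tau_k)\in[0,1]$, and a map from parameters to policies $\pi_\theta$. Policies may depend on history. The objective may be tailored to a class of problems, but not to the unknown problem within that class. For independent trajectories $\tau_i$ drawn from $\beta$, the *excess loss* is

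$$L(\theta)=\mathbb E\,\ell(\theta)-\inf_{\theta'\in\Theta}\mathbb E\,\ell(\theta').$$

The objective *tolerates $\gamma$ at accuracy $\Delta$* if, on every problem in the class,

$$L(\theta)\le\gamma\quad\Longrightarrow\quad J(\pi^*)-J(\pi_\theta)\le\Delta H.$$

The tolerance $\gamma$ is the total budget for approximation, estimation and optimization error.

The analysis of RCSL has this form. For a suitable conditioning function $f$, Corollary 1 and Theorem 2 of [1] give

$$J(\pi^*)-J(\hat\pi_f)\le \frac{C_f}{\alpha_f}H^2\sqrt{2L(\hat\pi)}+\epsilon\Big(\frac1{\alpha_f}+3\Big)H^2. \tag{1}$$

Here $L$ is the excess log loss, $C_f$ measures state coverage, and $\alpha_f$ lower bounds the probability of the target return. The tolerance scales with $\alpha_f^2$, and the bound needs $\epsilon H\lesssim\alpha_f$. Both requirements are severe because $\alpha_f$ can be exponentially small in $H$.

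### 2.3 Related work

Failures of return conditioning in stochastic environments are also studied in [5, 6]. Russo [7] identifies the policy improvement step that success conditioning performs. Bellman residual minimization, another fixed loss, is biased under stochastic transitions [8]. Each of these results concerns a particular method.

Tolerance is a calibration function in the sense of [9]. Exponentially poor calibration is known for convex surrogates in structured prediction [10]. For multi-stage decisions, Laha et al. [11] prove inconsistency for classes of concave surrogates. We know of no published lower bound for offline RL that covers all bounded losses.

Our lower bound hides state variables behind a random encoding, as do statistical lower bounds for offline RL [12, 13] and separations between exploration and regression [14]. Its descending-chain argument resembles the mind-change technique from complexity theory [15].

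The closest positive result is that of Zhu and Zhang [16]. They obtain polynomial guarantees in exactly deterministic MDPs by minimizing a regularized dual objective, an approach that goes back to REPS [17]. For stochastic MDPs they estimate the full transition kernel. Our objective combines such duals with a counter of unexpected outcomes, an idea from planning with a bounded number of exceptions [18].

## 3 Is return coverage necessary?

We start with the positive result.

**Theorem 1 (A loss without return coverage).** *Fix $H,A,C,\epsilon$ and $\Delta\in(0,1)$. Let $m$ be the least positive integer with $\Pr[\mathrm{Bin}(H,\epsilon)\ge m]\le\Delta/2$, and put*

$$R=2000\,AC^2H^3/\Delta^2.$$

*There is an objective with batch size one that tolerates $R^{-32m}$ at accuracy $\Delta$ on all problems satisfying:*

1. *Coverage with coefficient $C$.*
2. *Near determinism with parameter $\epsilon$ at the pairs $(s,a)$ that $\pi^*$ visits.*

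The proof is in Appendix A.1. A Chernoff bound gives $m\le\lceil6\epsilon H+\log_2(2/\Delta)\rceil$, and $m=1$ when $\epsilon H\le\Delta/2$. For fixed $\Delta$, the tolerance is therefore inverse polynomial whenever $\epsilon H=O(1)$. The dynamics may be arbitrarily random away from $\pi^*$.

**The objective.** A parameter $\theta$ contains:

- a predicted outcome $(\hat r,\hat s)$ and a confidence $\hat p\in[0,1]$ for each $(s,a)$, where $\hat r\in[0,1]$ and $\hat s$ lies at the next time step;
- an estimate $\hat\beta$ of the behavior policy;
- functions $V_j(s)$ and $q_j(s,a)$ for $j=1,\dots,m$, with values in $[0,H-h+1]$ at time $h$.

Set $V_0=0$. Call a step a *surprise* if its outcome differs from the prediction. Let $\chi_h=0$ if step $h$ is a surprise and $\chi_h=1$ otherwise. The function $V_j$ estimates the reward obtainable up to the $j$th surprise. Define

$$Q_j=\hat p\,\big(\hat r+V_j(\hat s)\big)+(1-\hat p)\,q_j.$$

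With omitted arguments evaluated at $(s_h,a_h)$, and $\mathbf e_a$ denoting a unit vector, put

$$\begin{aligned}
\ell^0&=\sum_h\Big(\hat p^2-2\hat p\chi_h+1+\|\hat\beta(\cdot|s_h)-\mathbf e_{a_h}\|_2^2\Big),\\
\ell_j^q&=\sum_h(1-\chi_h)\big(q_j-r_h-V_{j-1}(s_{h+1})\big)^2,\\
\ell_j^V&=\sum_h\Big(V_j(s_h)+\tfrac R2\big(Q_j-V_j(s_h)\big)_+^2\Big).
\end{aligned}$$

Let $\xi=R^{-2m-5}$. The loss is $\xi^2/(9H)$ times

$$\frac2{\xi^2}\,\ell^0+\sum_{j=1}^mR^{-3j}\big(R^2\ell_j^q+\ell_j^V\big). \tag{2}$$

All components are minimized jointly, with no frozen targets. At test time a counter $j$ starts at $m$ and drops by one after each surprise. The policy is

$$\pi_\theta(a|s,j)\propto\hat\beta(a|s)\,\big(Q_j(s,a)-V_j(s)\big)_+.$$

It follows $\hat\beta$ once $j=0$, or when all the weights vanish. Like RCSL, it reweights the behavior using a quantity that decreases during the episode. That quantity is the number of surprises remaining, so no target return is needed.

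**Corollary 1 (Sample complexity).** *Under the assumptions of Theorem 1, put $\gamma=R^{-32m}$. Let $\Theta_0$ be a finite class with $\min_{\theta\in\Theta_0}L(\theta)\le\gamma/2$. Given $8\gamma^{-2}\log(2|\Theta_0|/\delta)$ trajectories, the empirical minimizer over $\Theta_0$ has regret at most $\Delta H$ with probability at least $1-\delta$.*

Indeed, Hoeffding's inequality places every empirical loss within $\gamma/4$ of its mean. As in [1], the only assumption on the class is a small supervised approximation error.

## 4 Is near determinism necessary?

The weights in (2) span a range exponential in $m$. We now show that every objective suffers a comparable loss of tolerance.

**Theorem 2 (Lower bound for all objectives).** *Let $A\ge32$, $k\ge1$, and $\epsilon\le1$ with $\epsilon H\ge30$. There is a family of problems on a common finite state space such that:*

1. *The behavior is uniform, near determinism holds with parameter $\epsilon$, and coverage holds with $C=10AH$.*
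2. *All the problems have the same optimal value $J^*\ge3H/8$.*
3. *An optimal policy can be learned with probability $0.99$ from $O(kAH\log(kA))$ trajectories.*

*For every objective with batch size $k$, some problem in the family has a parameter $\theta$ with*

$$L(\theta)\le2k\,\lfloor A/16\rfloor^{-\lfloor\epsilon H/10\rfloor}\qquad\text{and}\qquad J(\pi_\theta)\le\tfrac47J^*.$$

The proof is in Appendix A.2. The objective may be designed with knowledge of the family, the behavior policy and the optimal return.

**Idea of the proof.** Take a problem and a parameter that nearly minimizes the loss on it. We add state variables under a fresh random encoding, in a way that reverses the correct first action. To the old parameter these variables look like noise, so its expected loss hardly changes. Its policy is now bad. If the objective tolerates $\gamma$, the minimum loss must therefore have fallen by about $\gamma$. A bounded loss permits only about $1/\gamma$ such reversals.

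The difficulty is to obtain exponentially many reversals while preserving coverage. We use a tree whose leaves offer exponentially many routes to the reward, and we reveal and then disable these routes one at a time. Revealing a route exposes randomness that was already present. Disabling it affects only trajectories that follow it to the end, which are exponentially rare under $\beta$. Occasional lucky transitions keep the states of the current route covered.

**Tightness.** Let $\gamma^*(H,\epsilon,C)$ be the supremum of tolerances achievable at accuracy $1/7$, with batch size one, on every state space and every action set of size at most $C$. The class consists of all problems satisfying the two assumptions of Section 2.1.

**Corollary 2 (The optimal tolerance).** *There is an absolute constant $C_0$ such that, whenever $\epsilon H\ge30$ and $C\ge\max(H^2,C_0)$,*

$$\log\frac1{\gamma^*(H,\epsilon,C)}=\Theta(\epsilon H\log C).$$

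For the upper bound, Theorem 1 has $R=C^{O(1)}$ and $m=O(\epsilon H)$. For the lower bound, apply Theorem 2 with $A=\lfloor C/(10H)\rfloor$. Then $\lfloor A/16\rfloor\ge C^{1/4}$, and the regret is at least $9H/56>H/7$.

**Small state spaces.** The state space in Theorem 2 is very large. For commonly used losses, the failure already occurs in tabular MDPs. Call an objective *local* if $\theta$ ranges over all maps from states to a finite output set $\mathcal Y$, and

$$\ell(\theta;\tau)=\frac1H\sum_h\varphi\Big(h,\theta(s_h),a_h,r_h,\theta(s_{h+1}),\sum_{h'\ge h}r_{h'}\Big).$$

Its policy must see states only through their outputs. Neither $\varphi\in[0,1]$ nor the rule for choosing actions may depend on the state space. With bounded losses and finite precision, this includes Markov RCSL, Bellman residual minimization, and weighted sums of such losses.

**Corollary 3 (Local objectives).** *Let $H\ge30$ and $A=32$. For every local objective there is a problem with uniform behavior, coverage $320H$, and at most $128|\mathcal Y|$ states per time step, on which some $\theta$ has excess loss at most $2^{1-\lfloor H/10\rfloor}$ and regret greater than $H/7$.*

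The proof is in Appendix A.3.

## 5 Comparing with alternative methods

Three standard approaches show where the boundary of Theorem 2 lies.

### 5.1 Comparison to dynamic programming

Consider the Lagrangian of the linear program for DP, used for example in [19]:

$$\mathcal L(w,V)=\mathbb E_\beta\Big[V(s_1)+\sum_hw(s_h,a_h)\big(r_h+V(s_{h+1})-V(s_h)\big)\Big].$$

Here $w\in[0,C]$, $V\in[0,H]$, and $V(s_{H+1})=0$. Let $\pi_w\propto\beta w$. Telescoping gives $\mathcal L(P_{\pi^*}/P_\beta,V)=J(\pi^*)$. The Bellman equation gives $\mathcal L(w,V^{\pi_w})=J(\pi_w)$. Hence

$$J(\pi^*)-J(\pi_w)\le\sup_{w'}\mathcal L(w',V)-\inf_{V'}\mathcal L(w,V').$$

The integrand has range $O(CH^2)$, so an inverse polynomial duality gap suffices for every $\epsilon$. Theorem 2 thus separates minimization from saddle-point optimization by an exponential factor, under the same coverage assumption.

### 5.2 Comparison to importance weighting

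For uniform behavior, the loss $1-\frac1H(\sum_hr_h)\prod_h\pi(a_h|s_h)$ has expectation $1-A^{-H}J(\pi)/H$. It therefore tolerates $\Delta A^{-H}$. When $\epsilon=1$, Theorem 2 shows that no objective improves this exponent by more than a constant factor, even with polynomial coverage.

### 5.3 Comparison to world models

An objective can also model the whole trajectory distribution, at a cost that depends on the size of the observations.

**Proposition 1.** *Suppose trajectories take at most $2^d$ values, and put $\eta=(\Delta/(12CH))^2$. Some objective tolerates $\eta/(d+\log(1/\eta))$ at accuracy $\Delta$ on all problems with coverage $C$.*

The standard proof is in Appendix A.4. It shows that a lower bound for all objectives must use states with very long descriptions. Theorem 2 constrains guarantees that are independent of the state space, as (1) and the bounds for DP are.

## 6 Discussion

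The two assumptions behind RCSL have different origins. Return coverage is a cost of its particular loss. Near determinism is a cost of minimizing any single loss, unless one pays for the size of the observations. In long stochastic episodes, being close to the minimum loss cannot by itself certify a good policy.

These results concern the transfer from excess loss to regret. Theorem 2 does not rule out an optimizer that exploits the structure of a loss to resolve exponentially small differences. Theorem 1 requires predicting the likely next state, has unoptimized exponents, and makes no claim about efficient optimization. Finding a practical objective with the same guarantee remains open.

## A Proofs

### A.1 Proof of Theorem 1

Write $\mu=P_\beta$ and $\langle f\rangle=\sum_{s,a}\mu(s,a)f(s,a)$. The total mass of $\mu$ is $H$. Note that $m\le H+1\le2H$.

The sum over $j$ in (2) lies in $[0,4H^3/R]\subset[0,1]$, and $\ell^0\in[0,4H]$. The normalized loss therefore lies in $[0,1]$. Suppose $L(\theta)\le R^{-32m}$. Since $R^{-32m}\le R^{-3m}\xi^4/(9H)$,

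$$\text{no change of }\theta\text{ lowers the expectation of (2) by more than }R^{-3m}\xi^2. \tag{3}$$

We apply (3) to four changes of $\theta$. We then compare both $J(\pi_\theta)$ and $J(\pi^*)$ with $\mathbb EV_m(s_1)$.

**Step 1: the predictions.** Let $p(s,a)$ be the true probability of the predicted outcome, and $p_{\max}(s,a)$ the largest probability of any outcome. The excess expectation of $\ell^0$ is

$$\big\langle(\hat p-p)^2+p_{\max}^2-p^2+\|\hat\beta-\beta\|_2^2\big\rangle.$$

Minimizing $\ell^0$ raises the rest of (2) by at most $1$. By (3), this excess is thus at most $\xi^2$. Using $p_{\max}^2-p^2\ge(p_{\max}-p)^2$ and Cauchy–Schwarz, we get

$$\langle|\hat p-p|\rangle,\quad\langle p_{\max}-p\rangle,\quad\langle\|\hat\beta-\beta\|_1\rangle\ \le\ \sqrt{AH}\,\xi\le R\xi. \tag{4}$$

**Step 2: the backups.** Let $y_j=\mathbb E[r+V_{j-1}(s')\mid s,a,\text{surprise}]$, with $y_j=q_j$ if $p=1$. Define

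$$B_j=p\,(\hat r+V_j(\hat s))+(1-p)y_j.$$

This equals $\mathbb E[r+V_{j'}(s')\mid s,a]$, where $j'$ is the next value of the counter.

Replace $q_j$ by $y_j$ on $U=\{|q_j-y_j|>2H/R\}$. Only $\ell_j^q$ and $\ell_j^V$ change. The function $\frac R2x_+^2$ is $RH$-Lipschitz on $[-H,H]$, so (3) gives

$$R^2\langle\mathbf 1_U(1-p)(q_j-y_j)^2\rangle\le\xi^2+RH\langle\mathbf 1_U(1-\hat p)|q_j-y_j|\rangle.$$

Put $Z=\langle\mathbf 1_U(1-p)|q_j-y_j|\rangle$. The left side is at least $2RHZ$. By (4), the right side is at most $\xi^2+RHZ+R^2H^2\xi$. Hence $Z\le2HR\xi$.

Now use the identity

$$Q_j-B_j=(\hat p-p)(\hat r+V_j(\hat s)-q_j)+(1-p)(q_j-y_j).$$

With $e_j=H|\hat p-p|+\mathbf 1_U(1-p)|q_j-y_j|$, it yields

$$|Q_j-B_j|\le2H/R+e_j,\qquad\langle e_j\rangle\le R^2\xi. \tag{5}$$

**Step 3: $V_j$ nearly dominates $Q_j$.** Replace $V_j$ by $H-h+1$ at each time $h$. The new $\ell_j^V$ is at most $H^2$, because its squared terms vanish. The only other affected term is $\ell_{j+1}^q$, if $j<m$. It has relative weight $1/R$ and changes by at most $H^3$. By (3),

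$$\tfrac R2\langle(Q_j-V_j)_+^2\rangle\le H^2+H^3/R+\xi^2\le3H^2.$$

Cauchy–Schwarz then gives

$$\langle(Q_j-V_j)_+\rangle\le\sqrt{6H^3/R}. \tag{6}$$

**Step 4: flow conservation.** Put $w_j=R(Q_j-V_j)_+\le RH$, and define

$$\mathrm{out}_j(s)=\sum_a\mu(s,a)w_j(s,a),\qquad
\mathrm{in}_j(s)=\sum_{(\bar s,a):\,\hat s(\bar s,a)=s}\mu(\bar s,a)w_j(\bar s,a)p(\bar s,a).$$

Lower $V_j$ by $\xi$ on an arbitrary set $U\subseteq\{V_j\ge\xi\}$. Then $Q_j-V_j$ changes by $\xi(\mathbf 1_U(s)-\hat p\,\mathbf 1_U(\hat s))$. The derivative of $\frac R2x_+^2$ is $R$-Lipschitz. Using (4) to replace $\hat p$ by $p$, we find that $\mathbb E\ell_j^V$ increases by at most

$$\xi\,(\mathrm{out}_j-\mathrm{in}_j-\mu)(U)+R^2H\xi^2+RH\xi^2/2.$$

The term $\mathbb E\ell_{j+1}^q/R$, if present, increases by at most $2H\xi\mu(U)/R\le\xi\mu(U)/2$. By (3), the total increase is at least $-\xi^2$. Choosing $U$ to consist of the states with $V_j\ge\xi$ and $\mu/2+\mathrm{in}_j>\mathrm{out}_j$ gives

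$$\sum_{s:\,V_j(s)\ge\xi}\big(\mu(s)/2+\mathrm{in}_j(s)-\mathrm{out}_j(s)\big)_+\le R^3\xi/2. \tag{7}$$

**Step 5: the value of $\pi_\theta$.** Set $D_j=2(2RH)^{m-j}\le R^{2m}$. For the analysis, we stop a run of $\pi_\theta$ at $(s,j)$ by the following rules, applied in order and defined forward in time.

- Stop if the episode has ended or $V_j(s)<\xi$. This includes $j=0$.
- If the probability of arriving unstopped exceeds $D_j\mathrm{out}_j(s)$, *abort* the excess using an independent coin.
- Maximally couple the action with a draw from the distribution proportional to $\beta w_j$, and abort if the two differ.

The probability of executing $a$ at $(s,j)$ without stopping is then at most $D_j\mu(s,a)w_j(s,a)$.

We next bound the probability of arriving at $(s,j)$. Predicted outcomes contribute at most $D_j\mathrm{in}_j(s)$. For $j<m$, surprises contribute at most

$$D_{j+1}RH\sum_{\bar s,a}\mu(\bar s,a)P(s|\bar s,a)\le D_j\mu(s)/2.$$

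For $j=m$, the initial distribution contributes at most $\mu(s)=D_m\mu(s)/2$. By (7), the second rule aborts total mass at most $D_jR^3\xi/2$ at counter $j$.

The coupling in the third rule fails with probability at most $\sum_a|\hat\beta-\beta|w_j/\sum_a\beta w_j$. By (4), this rule aborts mass at most $D_jR^2H\xi$ at counter $j$. The overall probability of aborting is therefore at most $mR^{2m+3}\xi$.

Every executed action has $w_j>0$, so (5) gives $V_j<Q_j\le B_j+2H/R+e_j$. Sum this inequality up to the stopping time and take expectations. The final value of $V$ is at most $\xi$ after an ordinary stop, and at most $H$ after an abort. The errors $e_j$ contribute at most $\sum_jD_jRH\langle e_j\rangle$. Since rewards are nonnegative,

$$\mathbb EV_m(s_1)\le J(\pi_\theta)+2H^2/R+\xi+2mHR^{2m+3}\xi. \tag{8}$$

**Step 6: the value of $\pi^*$.** Run $\pi^*$ with the same counter. At each step the conditional probability of a surprise is at most $\epsilon+(p_{\max}-p)$. Couple the surprises with independent Bernoulli$(\epsilon)$ variables. By coverage and (4), the counter reaches zero with probability at most $\Delta/2+CR\xi$.

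By (5), we have $V_j\ge B_j-2H/R-e_j-(Q_j-V_j)_+$. Sum this until the counter reaches zero or the episode ends. Each triple $(s,a,j)$ has probability at most $C\mu(s,a)$, so (5) and (6) give

$$\mathbb EV_m(s_1)\ge J(\pi^*)-H(\Delta/2+CR\xi)-2H^2/R-Cm\big(R^2\xi+\sqrt{6H^3/R}\big). \tag{9}$$

The terms containing $\xi$ in (8) and (9) sum to at most $R^{2m+4}\xi=1/R$. Therefore

$$J(\pi^*)-J(\pi_\theta)\le\Delta H/2+5H^2/R+2CH\sqrt{6H^3/R}\le\Delta H.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Put

$$n=\lfloor\epsilon H/10\rfloor\ge3,\qquad b=\lfloor A/16\rfloor,\qquad T=b^n,\qquad\lambda=\frac1{32n}.$$

The actions are $0,\dots,A-1$.

**The tree.** Take a complete $b$-ary tree with leaves at level $0$ and root at level $n$. Above the root attach a path, the *trunk*, with one node at each level $n+1,\dots,2n$. Number the leaves $1,\dots,T$ from left to right. The *rank* of a tree node is the largest leaf number in its subtree. Trunk nodes have rank $T+1$.

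Each node $v$ has an independent uniform *cue* $c_v\in\{0,\dots,A-1\}$. Each non-leaf is independently *lucky* with probability $\lambda$. The process visits the levels in increasing order. A node is *open* if its cue equals the action taken when the process leaves its level. Define

$$X_v=\begin{cases}\mathrm{rank}(v)&\text{if }v\text{ is a leaf or is lucky},\\ \max\{X_{v'}:v'\text{ is an open child of }v\}&\text{otherwise},\end{cases}$$

where the maximum of the empty set is $0$. We always have $X_v\le\mathrm{rank}(v)$.

**Stages.** Stage $\sigma\in\{1,\dots,2T\}$ has parameters

$$t=\lceil\sigma/2\rceil,\qquad u=\lfloor\sigma/2\rfloor+1.$$

Odd stages have $u=t$ and are called *live*. Even stages have $u=t+1$ and are called *dead*.

A node is *visible* if its subtree contains a leaf numbered at most $t$. The underlying state at a level lists $c_v$ and $\min(X_v,u)$ for the visible nodes of that level. Let $v_j$ be the level-$j$ ancestor of leaf $t$. Every other visible node has rank less than $t$. The process *wins* if $X_{v_{2n}}\ge u$.

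These states form a controlled Markov chain. To see this, note that an invisible cue matters only through whether its node is open. Under any policy, these events can be replaced by independent Bernoulli$(1/A)$ variables. Each maximal invisible subtree then supplies independent noise to a single transition, the one that generates its visible parent.

**Lemma 1.** *In a live stage, playing $c_{v_j}$ at each level $j$ wins surely. At every level, the state distribution of this policy is the state distribution under uniform actions conditioned on $X_{v_j}\ge t$, an event of probability at least $\lambda$. In a dead stage, every policy wins with probability at most $1/7$.*

*Proof.* Following the cues opens each $v_j$ below the top. By induction, $X_{v_j}\ge t$ at every level, so $\min(X_{v_j},u)=t$.

Distinct nodes of one level have disjoint subtrees. Under uniform actions, their variables are therefore independent. Under the cue-following policy, the nodes off the path are still open independently with probability $1/A$. So the variables of the other level-$j$ nodes, together with the fresh cue $c_{v_j}$, keep their joint distribution. This proves the claim about conditioning. The event $X_{v_j}\ge t$ holds if $j=0$ or $v_j$ is lucky.

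In a dead stage $X_{v_0}=t<u$. Consider the first $j$ with $X_{v_j}\ge u$. Either $v_j$ is lucky, or it has an open invisible child with a positive value. Let $\kappa_j$ be the probability that an invisible level-$j$ node has a positive value. Then $\kappa_0=1$ and $\kappa_{j+1}\le\lambda+\kappa_j/16$, so $\kappa_j\le16^{-j}+16\lambda/15$. The probability of winning is at most

$$2n\lambda+\frac1{16}\sum_{j<n}\kappa_j\le\frac1{16}+\frac1{15}+\frac1{480}<\frac17.\qquad\square$$

**Observations.** Let $\mathbb F$ be a prime field of size between $Hk^2A^n$ and $2Hk^2A^n$. Give each node one *slot* for its cue, and one slot for each bit $\mathbf 1[X_v\ge x]$, where $1\le x\le T+1$. The *active* slots are the cue slots of visible nodes and their bit slots with $x\le u$. The set of active slots grows with $\sigma$ and determines $\sigma$.

Each active slot has a *key*, which is a polynomial over $\mathbb F$ of degree less than $k$. On entering a level, the process draws and displays a uniform $z\in\mathbb F$. Each active slot of that level displays its value plus its key evaluated at $z$. Each inactive slot displays independent uniform noise. For fixed keys, the observation is equivalent to the underlying state together with independent noise. The Markov property and all density ratios are thus preserved.

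**The family.** For $1\le i\le2T-1$, a problem in $\mathcal M_i$ contains two copies of this process, at stages $i$ and $i+1$, with arbitrary keys. Exactly one copy is live. The family is $\bigcup_i\mathcal M_i$.

There is a single initial state. The parity of the first action selects a copy and leads to a waiting state below level $0$. At each later step the process advances one level with probability $\epsilon$. Otherwise only the clock changes. Level $2n$ is absorbing. The reward is $1$ at times $h>H/2$ if the process is at level $2n$ and has won, and is $0$ otherwise. States that cannot occur are given arbitrary deterministic outcomes.

**Properties 1 and 2.** Near determinism holds by construction. An optimal policy enters the live copy and follows the cues. The uniform behavior enters that copy with probability at least $1/3$. Lemma 1 therefore gives coverage $3A/\lambda=96nA\le10AH$.

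The optimal value $J^*$ is the expected number of times $h>H/2$ spent at level $2n$, which is the same for every problem. Reaching that level takes $2n+1$ advances. The number of successful trials at steps $2,\dots,\lfloor H/2\rfloor$ is binomial with mean at least $5n-3/2$. By Chebyshev's inequality, it is at most $2n$ with probability at most

$$\frac{5n-3/2}{(3n-3/2)^2}\le\frac14.$$

Hence $J^*\ge3H/8$.

The event used in Lemma 1 to bound wins in a dead stage is independent of the advance times. Entering the dead copy thus yields value at most $J^*/7$. A policy that enters it with probability at least $1/2$ has value at most $4J^*/7$.

**Property 3.** Discard a candidate key for a slot if it ever decodes that slot to a value outside $\{0,\dots,A-1\}$. True keys are never discarded. A trajectory reaches any given level of either copy with probability at least $1/4$.

At such a visit, each candidate for an inactive slot is discarded with probability at least $1/2$. A wrong key for an active cue slot differs from the true key at $z$ with probability at least $1-k/|\mathbb F|\ge1/2$. A nonzero shift moves at least one of the $A$ equally likely cues out of range.

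Each of these candidates is therefore discarded with probability at least $1/(8A)$ per trajectory. The number of slot-key pairs has logarithm $O(kH\log(kA))$. By a union bound, $O(kAH\log(kA))$ trajectories identify the active slots and all cue keys with probability $0.99$. These determine an optimal policy.

**The chain.** A *successor* of $M\in\mathcal M_i$ is a problem in $\mathcal M_{i+1}$ that keeps all the keys of $M$.

**Lemma 2.** *Choose a successor $M'$ by drawing its new keys independently and uniformly. The law of $k$ behavior trajectories from $M'$, averaged over this choice, is within total variation distance $(k+1)A^{-n}$ of their law under $M$.*

*Proof.* Use the same actions, advance times, cues, luck and values of $z$ in both problems. Two trajectories share a value of $z$ at some level with probability at most $Hk^2/|\mathbb F|\le A^{-n}$.

A uniform polynomial of degree less than $k$ takes independent uniform values at any $k$ distinct points. In the absence of a collision, the newly active slots therefore display independent uniform values, conditionally on all the other variables. They can be coupled to the noise displayed in $M$.

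Rewards can differ only in the copy whose threshold rises from $t$ to $t+1$, and only if $X_{v_{2n}}=t$. A lucky trunk node has value $T+1$, so the value $t$ must have travelled from the root along the entire trunk. This requires the $n$ nodes at levels $n,\dots,2n-1$ to be open, which has probability $A^{-n}$ per trajectory. $\square$

Put $\gamma=2k/T$. Suppose that, in every problem, each $\theta$ with $L(\theta)\le\gamma$ enters the live copy with probability greater than $1/2$. Write $L_M^*=\inf_\theta\mathbb E_M\ell(\theta)$.

Given $M\in\mathcal M_i$ with $i<2T-1$, choose $\theta$ with excess loss at most $A^{-n}\le\gamma$. Its policy enters the live copy of $M$ with probability greater than $1/2$. That copy is dead in every successor, so $\theta$ has excess loss greater than $\gamma$ in every successor. By Lemma 2, some successor $M'$ satisfies

$$\mathbb E_{M'}\ell(\theta)\le\mathbb E_M\ell(\theta)+(k+1)A^{-n}.$$

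Since $A^{-n}\le16^{-n}/T$, it follows that

$$L_{M'}^*<L_M^*+(k+2)A^{-n}-\gamma\le L_M^*-k/T.$$

Starting in $\mathcal M_1$, we can repeat this $2T-2\ge T$ times. The minimum loss then falls by more than $1$, which is impossible. So in some problem, a parameter with excess loss at most $\gamma$ enters the dead copy with probability at least $1/2$. Its value is at most $4J^*/7$. $\blacksquare$

### A.3 Proof of Corollary 3

Apply Theorem 2 to the local objective with $\epsilon=1$, $A=32$ and $k=1$. This gives a problem $M$ and a parameter $\theta$ that enters the dead copy with probability at least $1/2$.

Define the *core* of a state to consist of its time and, where defined, its copy, the cue $c_{v_j}$ and the bit $\mathbf 1[X_{v_j}\ge u]$. Time determines the level, so there are at most $128$ cores per step. Visible nodes off the path have rank less than $u$ and cannot affect the next bit. Consequently the reward and the law of the next core depend only on the current core and action.

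Form an MDP $\bar M$ with states $\bar s=(\mathrm{core}(s),\theta(s))$, rewards given by the core, and transitions $P_\beta(\bar s_{h+1}\mid\bar s_h,a_h)$. It has at most $128|\mathcal Y|$ states per step. The core has the same dynamics in $M$ and $\bar M$, so the optimal value of entering each copy is unchanged.

By induction on $h$, the triple $(\bar s_h,a_h,\bar s_{h+1})$ has the same law under uniform actions in both MDPs. Given this triple, the law of the later rewards depends only on the core of $\bar s_{h+1}$. Thus every parameter on $\bar M$ has the same expected loss as its composition with $s\mapsto\bar s$ has on $M$. In particular, $L_{\bar M}^*\ge L_M^*$.

Consider the parameter that outputs the second coordinate of $\bar s$. Its excess loss is at most that of $\theta$, and its first action has the same distribution. Its regret is therefore at least $3J^*/7>H/7$.

It remains to check coverage. By Lemma 1, both $\pi^*$ and $P_{\pi^*}(s)/P_\beta(s)$ are functions of the core. The law of $s$ given $(\bar s,a)$ is therefore the same under $\pi^*$ and $\beta$. By induction, $\pi^*$ induces the same law of $(\bar s_h,a_h)$ in both MDPs. Coverage $320H$ is preserved. $\blacksquare$

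### A.4 Proof of Proposition 1

Let $\Theta$ be the set of problems with coverage $C$. Let $P_\theta$ be the trajectory law of $\theta$ under its behavior policy, and let $\pi_\theta$ be its covered optimal policy. Put $\tilde P_\theta=(1-\eta)P_\theta+\eta2^{-d}$, and use the loss

$$\ell(\theta;\tau)=\frac{-\log\tilde P_\theta(\tau)}{d+\log(1/\eta)}.$$

Let $P$ be the true trajectory law. Comparing $\theta$ with the true problem shows that the stated excess loss implies

$$D_{\mathrm{KL}}(P\|\tilde P_\theta)\le\eta-\log(1-\eta)\le3\eta.$$

Pinsker's inequality gives $\mathrm{TV}(P,P_\theta)\le2\sqrt\eta$. At each step, the expected total variation distance between the two outcome kernels is then at most $4\sqrt\eta$, under either data distribution.

If a policy is covered in either problem, coupling its runs in the two problems shows that its values differ by at most

$$H\big(2\sqrt\eta+4CH\sqrt\eta\big)\le6CH^2\sqrt\eta.$$

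Apply this to $\pi^*$ and to $\pi_\theta$, and use the optimality of $\pi_\theta$ in $\theta$. The regret is at most $12CH^2\sqrt\eta=\Delta H$. $\blacksquare$
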